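# Link Analysis, Random Crawls and the Stability of a Single Page

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a crawl retrieves each of $n$ pages independently with a fixed probability $q$. We ask how far the authority score of a given retrieved page can be from its score in the whole collection, on an arbitrary link graph and for a fixed reset probability $\epsilon$.

Under PageRank, a page of score $n^{-1+o(1)}$ can come first in almost every crawl that retrieves it, with score $(1-\epsilon)^{(1+o(1))\ln n/\ln\ln n}$. This exponent is optimal. Under randomized HITS, the score is typically within a factor $O(\sqrt{\log n})$ of its original value, and no smaller power of $\log n$ works for all $q$. If $\kappa$ is added to every degree in randomized HITS ($q\kappa$ in the crawl), the ratio of the two scores tends to 1 on all graphs when $\kappa\gg\sqrt{\log n}$, and can tend to 0 when $\kappa\ll\sqrt{\log n}$. The dependence on $n$ disappears if no page has both in-links and out-links, and also for PageRank on undirected graphs.

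## 1 Introduction

Ng, Zheng and Jordan [2001a] compared HITS [Kleinberg, 1998] with PageRank [Brin and Page, 1998] by deleting a random 30% of a citation database. The leading papers moved a great deal under HITS and very little under PageRank. The authors attributed this to PageRank's random resets, and proposed a version of HITS with resets, known as randomized HITS [Ng et al., 2001b].

Their theorem on PageRank does not cover that experiment. It bounds the $\ell_1$ change by $2/\epsilon$ times the total score of the altered pages, which is vacuous when that total is 0.3 and $\epsilon=0.2$. Moreover, an $\ell_1$ bound says little about an individual page, whose score is usually tiny. In this paper we ask whether the experiment must come out well for a given page, whatever the graph.

Later worst-case analyses concern a few changed links, or changed pages of small total score [Lee and Borodin, 2003; Bianchini et al., 2005; Lempel and Moran, 2005]. Holzmann et al. [2019] measure and estimate the ranking errors caused by incomplete crawls. The closest entrywise results that we know of assume a random graph model with large degrees [Avrachenkov et al., 2017; Chen et al., 2020]. Our bounds need no graph model, minimum degree or eigengap.

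We find that resets alone give very weak protection, and we determine how weak (Theorems 1 and 2). Randomized HITS is far more stable (Theorem 3 and Corollary 4). Its remaining dependence on $n$ has a specific cause: a page that is retrieved as a hub is also retrieved as an authority. This correlation produces a threshold at $\sqrt{\log n}$ (Theorem 8).

## 2 An Example

Write $\alpha=1-\epsilon$. Consider a chain $u_1\to\cdots\to u_t\to v$ in which every $u_j$ also links to one common "decoy" page, and suppose that many pages link to $u_1$. A PageRank surfer at $u_1$ follows the chain to $v$ with probability $(\alpha/2)^t$. If the crawl keeps the chain but misses the decoy, this probability becomes $\alpha^t$. One missing page has pushed $t$ transition probabilities in the same direction.

Such a crawl is rare. But we can thicken the chain so that it survives, and repeat it so that some copies lose their decoys. In Section 4.1 this yields an asymptotically worst graph for PageRank.

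## 3 Overview of PageRank and Randomized HITS

Throughout, $q,\epsilon\in(0,1)$, there are $n\ge3$ pages, and no page links to itself. The *crawl* is the subgraph induced by keeping each page independently with probability $q$. A tilde marks a quantity computed in the crawl. We write $\mathbb P_v$ and $\mathbb E_v$ for probability and expectation given that $v$ is kept. Unless stated otherwise, constants may depend on $q$ and $\epsilon$.

### 3.1 PageRank

Let $o(u)$ be the out-degree of $u$. Give a directed walk $u_0\to\cdots\to u_k$, $k\ge0$, the weight $\prod_{j<k}\alpha/o(u_j)$, and let $r_v$ be the total weight of the walks ending at $v$. If the surfer resets uniformly at pages without out-links, the PageRank vector is $p=r/\|r\|_1$. The walks of length $k$ from one page weigh at most $\alpha^k$ in total, so

$$\epsilon r_v/n\le p_v\le r_v/n. \tag{1}$$

### 3.2 Randomized HITS

Form an undirected graph $B$ in which each page owns a hub vertex and an authority vertex, which we call *twins*. A link $i\to j$ joins the hub vertex of $i$ to the authority vertex of $j$. Twins are not adjacent and have no common neighbor. Let $d_u$ denote degree in $B$. For $\kappa\ge0$, define scores by

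$$x^\kappa_u=1+\alpha\sum_{w\sim u}\frac{x^\kappa_w}{d_w+\kappa}. \tag{2}$$

For $\kappa=0$ these are the equations of randomized HITS, scaled to have constant term 1. A positive $\kappa$ makes the surfer reset more often at vertices of low degree, as in [Avrachenkov et al., 2010].

We also allow the *twin-free* case, in which $B$ is any simple undirected graph and each page owns one vertex. It covers PageRank on undirected graphs, where $x^0=r$. After unused vertices are discarded, it also covers randomized HITS when no page has both in-links and out-links.

For $\kappa>0$, put

$$(Mf)_u=\kappa f_u+\sum_{w\sim u}(f_u-\alpha f_w),\qquad G=M^{-1},\qquad H=\kappa G\mathbf 1 .$$

Then $G$ is symmetric with nonnegative entries, and $x_u^\kappa=(d_u+\kappa)H_u/\kappa$. In the crawl, $\tilde M$ and $\tilde H$ are always formed with parameter $q\kappa$, so

$$\frac{\tilde x_v^{q\kappa}}{x_v^\kappa}=\frac{\tilde d_v+q\kappa}{q(d_v+\kappa)}\cdot\frac{\tilde H_v}{H_v}. \tag{3}$$

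These quantities describe a partially absorbing walk (cf. [Wu et al., 2012]). At $u$, a walker *stops* with probability $\kappa/(d_u+\kappa)$, moves to each neighbor with probability $\alpha/(d_u+\kappa)$, and is otherwise *lost*. Started at $a$, it makes $(d_w+\kappa)G_{aw}$ visits to $w$ on average. It stops at $w$ with probability $\kappa G_{aw}$, and stops somewhere with probability $H_a\in(0,1]$. From $GM=I$ we get

$$(d_w+\kappa)G_{aw}-\mathbf 1_{a=w}=\alpha\sum_{u\sim w}G_{au}\le\alpha H_a/\kappa. \tag{4}$$

## 4 Analysis of Algorithms

### 4.1 Analysis of PageRank

We first bound how much score a crawl can give to an obscure page.

**Theorem 1.** *For every graph and every page $v$ with $L=\ln(1/p_v)\ge3$,*
$$\mathbb E_v[\tilde p_v]\le C\,\alpha^{L/\ln L}.$$

Thus a small score stays small, uniformly in $n$, but the bound decays more slowly than any power of $p_v$.

**Proof.** Let $Z\sim\mathrm{Bin}(d,q)$ with $d\ge1$, and let $t\ge1$ be an integer. Direct summation gives $\mathbb E[1/((Z+1)\cdots(Z+t))]\le(qd)^{-t}$. For $Z\ge1$ we have $(Z+1)\cdots(Z+t)\le(t+1)!\,Z^t$. Hence

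$$\mathbb E\big[(d/Z)^t;\,Z\ge1\big]\le(t+1)!\,q^{-t}. \tag{5}$$

By (1), $\tilde p_v\le\tilde r_v/\tilde n$. Walks of length at least $t$ contribute at most $\alpha^t/\epsilon$ to this ratio. A surviving walk of length $k<t$ contributes its share of $r_v/n$, multiplied by

$$\frac n{\tilde n}\prod_{j<k}\frac{o(u_j)}{\tilde o(u_j)}.$$

This is a product of at most $t$ factors of the form in (5). Hölder's inequality and (1) give

$$q\,\mathbb E_v[\tilde p_v]\le\big((t+1)!\,q^{-t}p_v+\alpha^t\big)/\epsilon .$$

Take $t=\lfloor L/\ln L\rfloor$, so that $p_v\le L^{-t}$. The first term in parentheses is at most $((t+1)/(qL))^t$, which is at most $\alpha^t$ for large $L$. Bounded values of $L$ are covered by enlarging $C$. ∎

The exponent in Theorem 1 is attained, and on typical crawls.

**Theorem 2.** *For infinitely many $n$ there is an acyclic graph with out-degrees $O(\log n)$, and a page $v$, such that:*

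1. *$p_v=n^{-1+o(1)}$, and $n^{1-o(1)}$ pages rank above $v$;*
2. *with $\mathbb P_v$-probability $1-o(1)$, $v$ ranks first in the crawl and $\tilde p_v\ge\alpha^{(1+o(1))\ln n/\ln\ln n}$.*

**Proof.** For large $t$, set

$$b=\lceil\ln^2t\rceil,\qquad D=\lfloor t/\ln t\rfloor,\qquad F=\lfloor(D/b)^t\rfloor,\qquad J=\lceil\alpha^{-2t}\rceil .$$

A *block* has a layer 0 of $F$ pages, layers $1,\dots,t$ of $b$ pages each, and $D$ decoys. Each page in layer $j<t$ links to all of layer $j+1$ and to the block's decoys. Pages in layer $t$ link only to $v$. Take $J$ disjoint blocks.

The total $r$-score $R_j$ of layer $j$ satisfies $R_0=F$ and $R_{j+1}=b+\alpha bR_j/(b+D)$. So $R_t\le1+b/\epsilon$ and $r_v=e^{O(t)}$. Now add disjoint stars, each with $\lceil r_v/\alpha\rceil$ leaves linking to a center, using $(1+o(1))JF$ pages in all. Every center outranks $v$. Since $n\sim2JF$ and $\ln n\sim t\ln t$, the first claim follows from (1).

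Call a block *lucky* if it loses all its decoys, keeps a page in every layer, and keeps at least $qF/2$ pages of layer 0. Since $t(1-q)^b\to0$, this has probability $(1-o(1))(1-q)^D=e^{-o(t)}$. Blocks are independent, so by Chebyshev's inequality $Je^{-o(t)}$ of them are lucky with probability $1-o(1)$. Each lucky block contributes at least $\alpha^{t+1}qF/2$ to $\tilde r_v$. Hence

$$\tilde r_v\ge JF\alpha^{t+o(t)}\ge F\alpha^{-t+o(t)}.$$

Any other page is reachable from at most $2F$ pages, so its $\tilde r$-score is at most $2F/\epsilon$. Thus $v$ ranks first. By (1), $\tilde p_v\ge\alpha^{t+o(t)}$, and $t\sim\ln n/\ln\ln n$. ∎

### 4.2 Analysis of randomized HITS

Let $\Lambda=\sqrt{\ln n}$ in general, and $\Lambda=1$ in the twin-free case. Our main result is the following.

**Theorem 3.** *There is a constant $C$, depending only on $\epsilon$, such that for every graph, every vertex $v$ of $B$, every $\delta\in(0,1]$ and every $\kappa$ with $q\kappa\ge C\Lambda/\delta^2$,*
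$$\mathbb P_v\Big(\big|\ln(\tilde x_v^{q\kappa}/x_v^\kappa)\big|>\delta\Big)\le4\exp(-\delta^2q\kappa/1024).$$

**Corollary 4.** *If $\lambda\ge C\Lambda$, then with $\mathbb P_v$-probability at least $1-4e^{-\lambda/1024}$,*
$$\frac{1}{e\,(1+\lambda/(q\epsilon))}\le\frac{\tilde x_v^0}{x^0_v}\le e\,(1+\lambda/\epsilon).$$

So unmodified randomized HITS typically changes a given score by a factor $O(\sqrt{\log n})$, and by a factor $O(1)$ in the twin-free case.

To prove the theorem we delete pages one at a time. On average, deleting pages has nearly the same effect as increasing $\kappa$. If we decrease $\kappa$ at the matching rate, $\ln H_v$ is therefore nearly a martingale.

We need three lemmas. For $u\sim w$, define

$$b_{uw}=H_u-\alpha H_w,\qquad\sigma_{uw}=\big(\alpha(H_u-H_w)^2+\epsilon H_u^2\big)^{1/2},\qquad\Gamma_u=\sum_{w\sim u}\sigma_{uw}^2 .$$

Then

$$|b_{uw}|\le\sigma_{uw}\le1,\qquad H_u\le\sigma_{uw}/\sqrt\epsilon,\qquad\alpha\sigma_{uw}^2\le2\sigma_{wu}^2. \tag{6}$$

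The first inequality is convexity, since $b_{uw}=\alpha(H_u-H_w)+\epsilon H_u$. The last uses $H_u^2\le2(H_u-H_w)^2+2H_w^2$.

**Lemma 5.** *For $\kappa>0$, with products taken entrywise:*

*(a) $M(H^2)=\kappa H(2-H)-\Gamma$, and $G\Gamma\le H$.*

*(b) $x^\kappa$ is nonincreasing in $\kappa$, and $x^\kappa\le x^0\le(1+\kappa/\epsilon)x^\kappa$.*

**Proof.** (a) This is the usual carré du champ computation. We have $H_u^2-\alpha H_w^2=2H_ub_{uw}-\sigma_{uw}^2$ and $\sum_{w\sim u}b_{uw}=\kappa(1-H_u)$, which give the identity. Now apply $G$ and use $H(2-H)\le1$.

(b) Monotonicity follows by expanding (2) as a series. Isolated vertices have score 1, so discard them. The function $f_u=x_u^0/d_u$ satisfies $d_uf_u-\alpha\sum_{w\sim u}f_w=1$. Evaluating this at a maximum of $f$ gives $f\le1/\epsilon$, which is the degree bound of Henning et al. [2024]. So $Mf\le1+\kappa/\epsilon$, and hence $f_w\le(1+\kappa/\epsilon)x_w^\kappa/(d_w+\kappa)$. Substitute this into (2). ∎

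Fix $v$ and write $g_u=G_{vu}$. For $g_y>0$, let

$$\nu_y(w)=(d_w+\kappa)\,g_wG_{wy}/g_y .$$

This is the expected number of visits to $w$ by a walker from $v$, given that it stops at $y$. Put

$$K=\sum_{y:\,g_y>0}\frac{\kappa g_y}{H_v}\sum_w\nu_y(w)^2 .$$

Informally, $K$ counts the vertices of the walker's route that can be inferred from its endpoint.

For a page $i$, let $(E_if)_u=f_u-\alpha f_w$ if $u$ has a neighbor $w$ owned by $i$, and $(E_if)_u=0$ otherwise. There is at most one such neighbor. The matrix $M-E_i$ has nonpositive off-diagonal entries and row sums at least $\kappa$. So $H^i=\kappa(M-E_i)^{-1}\mathbf 1$ has entries in $[0,1]$. On vertices not owned by $i$, it equals the function $H$ of the graph with page $i$ deleted. Set $\Delta^i=H^i-H$.

**Lemma 6.** *If $\kappa\ge3/\sqrt\epsilon$, then for every vertex $z$,*
$$|\Delta_z^i|\le H_z/\kappa,\qquad\sum_i(\Delta_z^i)^2\le4H_z^2/\kappa .$$
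*Moreover,*
$$\Big|\sum_i\Delta_v^i-\kappa\,\partial_\kappa H_v\Big|\le\Big(\frac6{\kappa\sqrt\epsilon}+2\sqrt{K/\kappa}\Big)H_v .$$
*In the twin-free case the term containing $K$ can be omitted.*

**Proof.** We have $\Delta^i=GE_iH^i$ and $|E_iH^i|\le1$, which gives the first bound.

If $u\sim w$ and $i$ owns $w$, then

$$(E_iH^i)_u=b_{uw}+\Delta_u^i-\alpha\Delta_w^i .$$

By the first bound and (6),

$$|\Delta_u^i-\alpha\Delta_w^i|\le(2H_u-b_{uw})/\kappa\le3\sigma_{uw}/(\kappa\sqrt\epsilon)\le\sigma_{uw}.$$

Therefore

$$|\Delta_z^i|\le2\sum_{w\text{ owned by }i}\ \sum_{u\sim w}G_{zu}\sigma_{uw}. \tag{7}$$

Each $u$ occurs at most once in this sum. Cauchy–Schwarz and Lemma 5 now give $\sum_i(\Delta_z^i)^2\le4(G\mathbf 1)_z(G\Gamma)_z\le4H_z^2/\kappa$.

For the last claim, write $i(w)$ for the owner of $w$. Then

$$\sum_i\Delta_v^i=\sum_ug_u\sum_{w\sim u}\big(b_{uw}+\Delta_u^{i(w)}-\alpha\Delta_w^{i(w)}\big).$$

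We treat the three terms in turn. The first sums to $\kappa(G(\mathbf 1-H))_v=\kappa\,\partial_\kappa H_v$.

For the second, the neighbors of $u$ have distinct owners, so

$$\sum_{w\sim u}|\Delta_u^{i(w)}|\le2H_u\sqrt{d_u/\kappa}\le2\sqrt{\Gamma_u/(\epsilon\kappa)} .$$

Also $\sum_ug_u\sqrt{\Gamma_u}\le H_v/\sqrt\kappa$ by Cauchy–Schwarz and Lemma 5. The second term thus contributes at most $2H_v/(\kappa\sqrt\epsilon)$.

By (4), the third term contributes at most $\sum_w(d_w+\kappa)g_w|\Delta_w^{i(w)}|$. By (7), this is at most

$$2\sum_w\sum_{y\sim w}(d_w+\kappa)g_wG_{wy}\sigma_{yw}\;+\;2\sum_w\sum_{y\sim w'}(d_w+\kappa)g_wG_{wy}\sigma_{yw'}, \tag{8}$$

where $w'$ is the twin of $w$, if it has one. In the first sum, symmetry of $G$, (4) and (6) give

$$(d_w+\kappa)G_{wy}\sigma_{yw}\le\alpha H_y\sigma_{yw}/\kappa\le2\sigma_{wy}^2/(\kappa\sqrt\epsilon).$$

So the first part of (8) is at most $4H_v/(\kappa\sqrt\epsilon)$. The second part equals

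$$2\sum_yg_y\sum_{w:\,w'\sim y}\nu_y(w)\sigma_{yw'}\le2\,(G\Gamma)_v^{1/2}(KH_v/\kappa)^{1/2}\le2H_v\sqrt{K/\kappa}.\qquad∎$$

The next lemma is the source of the square root.

**Lemma 7.** *If $\kappa\ge1$ and $B$ has at most $N$ vertices, where $N\ge2$, then $K\le C_\epsilon\sqrt{\ln N}$.*

**Proof.** We use two facts. First, suppose a count $Z$ satisfies $\mathbb P(Z>k)\le e^{-ak}$ for all integers $k\ge0$. Then for any event $\mathcal E$ of probability $\rho$,

$$\mathbb E[Z\mid\mathcal E]\le\sum_{k\ge0}\min(1,e^{-ak}/\rho)\le1+\frac{1+\ln(1/\rho)}a. \tag{9}$$

The total number of visits made by a walker is such a count, with $a=\epsilon$.

Second, let $\phi$ be the probability that a walker from $v$ reaches $w$. Then $g_w=\phi G_{ww}$ and $g_y\ge\phi G_{wy}$. By (4), $\nu_y(w)\le(d_w+\kappa)G_{ww}\le2$.

Set $\ell=(2+3\ln N)/\epsilon$, $L=\sqrt{\ln N}+4\ln\ell$ and $\rho_y=\kappa g_y$. We divide the pairs $(y,w)$ in the definition of $K$ into four classes.

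(i) *Pairs with $H_w\ge e^{-L}$.* Condition the walker on stopping. From its first visit to such a vertex onward, it is a walker conditioned on an event of probability at least $e^{-L}$. By (9) and $\nu\le2$, this class contributes at most $2(2+L)/\epsilon$.

(ii) *Pairs with $\rho_y<N^{-3}$.* We have $H_v\ge\kappa/(d_v+\kappa)\ge1/N$, and (9) gives $\sum_w\nu_y(w)\le(2+\ln(1/\rho_y))/\epsilon$. The function $\rho(2+\ln(1/\rho))$ is increasing on $(0,1]$, so this class contributes at most $2\ell/N$.

(iii) *Remaining pairs with $\nu_y(w)<1/\ell$.* Now $\sum_w\nu_y(w)\le\ell$, so this class contributes at most 1.

(iv) *All other pairs.* For each $y$, the corresponding vertices $w$ form a set $U_y$ of size at most $\ell^2$, on which $H<e^{-L}$. By (4), a walker in $U_y$ visits $U_y$ again with probability at most $\ell^2e^{-L}\le e^{-L/2}$. Applying (9) with $a=L/2$ gives

$$\sum_{w\in U_y}\nu_y(w)\le1+2(1+3\ln N)/L .$$

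This class contributes at most twice that amount.

Each of the four contributions is at most $C_\epsilon\sqrt{\ln N}$. ∎

We also record a Chernoff bound. Let $\xi_w$ be independent Bernoulli($q$) variables, and suppose $|c_w|\le2$, $\sum_wc_w^2\le4V$ and $0<s\le1$. For $|\theta c|\le1$ we have $\mathbb Ee^{\theta(\xi-q)c}\le e^{q\theta^2c^2}$. Taking $\theta=\pm s/4$ gives

$$\mathbb P\Big(\Big|\sum_w(\xi_w-q)c_w\Big|>sq(V+\kappa)\Big)\le2e^{-s^2q\kappa/4}. \tag{10}$$

**Proof of Theorem 3.** Put $\lambda=q\kappa$ and $T=\ln(1/q)$. Delete each page other than the owner of $v$ at an independent exponential time of rate 1. Let $Y_t$ be $\ln H_v$, computed in the graph at time $t$ with parameter $\kappa_t=\kappa e^{-t}$. Then $Y_T-Y_0$ is distributed as $\ln(\tilde H_v/H_v)$ under $\mathbb P_v$.

For large $C$ we have $\kappa_t\ge\lambda\ge3/\sqrt\epsilon$, so Lemmas 6 and 7 apply at all times. Deleting page $i$ makes $Y$ jump by $j_i=\ln(1+\Delta_v^i/H_v)$. For $|z|\le1/3$ we have $|\ln(1+z)-z|\le z^2$. Hence

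$$|j_i|\le2/\kappa_t,\qquad\sum_ij_i^2\le16/\kappa_t .$$

The drift of $Y$ is $\sum_{i\ne i(v)}j_i-\kappa_t\,\partial_\kappa\ln H_v$. Compared with the sum in Lemma 6, omitting $i(v)$ costs at most $1/\kappa_t$, and taking logarithms costs at most $4/\kappa_t$. So the drift has absolute value at most

$$\frac{11}{\kappa_t\sqrt\epsilon}+2\sqrt{K^*/\kappa_t},$$

where $K^*=C_\epsilon\sqrt{\ln2n}$ in general and $K^*=0$ in the twin-free case. Its integral over $[0,T]$ is at most $11/(\lambda\sqrt\epsilon)+4\sqrt{K^*/\lambda}$. This is at most $\delta/2$ for large $C$.

Let $W_t$ be $Y_t-Y_0$ minus the integrated drift. The standard exponential martingale

$$\exp\Big(\theta W_t-\int_0^t\sum_{i\ne i(v)}(e^{\theta j_i}-1-\theta j_i)\,ds\Big)$$

has mean 1. For $|\theta|\le\lambda/2$ we have $|\theta j_i|\le1$, and so $\mathbb Ee^{\theta W_T}\le e^{16\theta^2/\lambda}$. Choosing $\theta=\pm\delta\lambda/128$ gives

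$$\mathbb P(|W_T|>\delta/4)\le2e^{-\delta^2\lambda/1024}.$$

Finally, apply (10) to the neighbors of $v$ with $c_w=1$, $V=d_v$ and $s=\delta/8$. Except with probability $2e^{-\delta^2\lambda/256}$, the logarithm of the degree factor in (3) is at most $\delta/4$ in absolute value. Adding the three errors proves the theorem. ∎

Corollary 4 follows by taking $\delta=1$ and $\kappa=\lambda/q$, and applying Lemma 5(b) to both the graph and the crawl.

We now show that the term involving $K$ reflects a real effect. Let

$$\gamma_0=\ln\frac{1+q}{2q}\Big/\ln\frac{1+q}{\alpha q}\in(0,1).$$

**Theorem 8.** *Let $0<\gamma<\gamma_0$. For every $n\ge3$ and $\kappa\ge0$ there is a graph on $n$ pages, and an authority vertex $v$, with*
$$\mathbb E_v\big[\tilde x_v^{q\kappa}\big]\le C_{q,\epsilon,\gamma}\Big(\frac{1+\kappa}{\sqrt{\ln n}}\Big)^\gamma x_v^\kappa .$$

So the ratio in (3) can tend to 0 in probability whenever $\kappa=o(\sqrt{\log n})$. By Theorem 3, it always tends to 1 when $\kappa/\sqrt{\log n}\to\infty$. Since $\gamma_0\to1$ as $q\to0$, the case $\kappa=0$ also shows that no smaller power of $\log n$ can serve in Corollary 4 for all $q$.

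In the construction, a walker meets traps that are twins of vertices it has already visited. The crawl removes some of the ways forward, but these traps are always present.

**Proof.** First let $k$ be an integer with $1\le\kappa\le k$. Set

$$t=2k+1,\qquad D=\lceil\alpha^{-t}tk\rceil,\qquad\beta=\frac{\alpha q}{1+q},\qquad m=\Big\lfloor\frac{\ln(k/\kappa)}{\ln(1/\beta)}\Big\rfloor .$$

Note that $m\le\log_2(k/\kappa)\le k/\kappa$. Build $B$ in three steps.

1. Take a tree of depth $t+m$ rooted at $v$. Vertices at depths below $t$ have $D$ children, and those at depths $t,\dots,t+m-1$ have $k$ children. Even depths hold authority vertices and odd depths hold hub vertices.
2. Add the twins of the vertices at depths $1,\dots,2k$, and call them *traps*. A vertex at one of the depths $t,\dots,t+m-1$ has exactly $k$ ancestors of its own parity at depths $1,\dots,2k$. Join it to their twins.
3. Let $S$ be the number of vertices so far. Add a complete bipartite graph on $SD$ hub and $SD$ authority vertices, and join each trap to the whole opposite side.

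Apart from the twin pairs in step 2, these vertices belong to distinct pages, whose other vertices are isolated. There are $e^{O(k^2)}$ pages.

In the full graph, the walker may descend directly to a leaf and stop there. Hence

$$H_v\ge\frac12\Big(\frac{\alpha D}{D+1+\kappa}\Big)^t\Big(\frac{\alpha k}{2k+1+\kappa}\Big)^m\ge\frac{e^{-3}}2\,\alpha^t(\alpha/2)^m. \tag{11}$$

In the crawl, follow the walker as long as it keeps moving to children, revealing which children of a vertex were kept only on arrival there. At each vertex, the number $Z$ of kept children is binomial and independent of the past. At depths $t,\dots,t+m-1$, *all $k$ adjacent traps are present*, because the walker has passed through their twins. The walker can eventually stop only in one of the following four ways.

- *It stops or moves to a parent at a depth below $t$.* Since $\mathbb E[1/(1+Z)]\le1/(qD)$, this has probability at most $2t\kappa/(qD)=O(\alpha^t\kappa/k)$.
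- *It stops or moves to a parent at one of the depths $t,\dots,t+m-1$.* It reaches depth $t$ with probability at most $\alpha^t$, so this has probability at most $2m\alpha^t\kappa/k$.
- *It descends to a leaf.* At the last $m$ steps, $\mathbb E[Z/(Z+k)]\le q/(1+q)$ by Jensen's inequality. So this has probability at most $\alpha^t\beta^m=O(\alpha^t\kappa/k)$.
- *It enters a trap and stops later.* Except with probability $O(1/D)$, both sides in step 3 keep at least $qSD/2$ vertices. A step from a trap or from one of those vertices then stops or returns to the tree with probability at most $2(S+\kappa)/(qSD)\le4/(qD)$. The expected number of steps is at most $1/\epsilon$. So this case has probability $O(1/D)=O(\alpha^t\kappa/k)$.

Adding these bounds and dividing by (11),

$$\frac{\mathbb E_v\tilde H_v}{H_v}\le C(m+1)\,\frac\kappa k\Big(\frac2\alpha\Big)^m\le C(m+1)\Big(\frac\kappa k\Big)^{\gamma_0}\le C'\Big(\frac\kappa k\Big)^\gamma .$$

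The degree factor in (3) is at most $1/q$. Take $k=\lfloor c\sqrt{\ln n}\rfloor$ for a small constant $c$, and pad with isolated pages. This proves the claim for $1\le\kappa\le k$.

If $\kappa\ge1$ and $\kappa>k$, the graph with no links satisfies the claim once the constant is enlarged. If $\kappa<1$, use the graph for $\kappa=1$, since Lemma 5(b) gives $\tilde x^{q\kappa}\le(1+q/\epsilon)\tilde x^q$ and $x^\kappa\ge x^1$. ∎

## 5 All Pages at Once

Controlling every page simultaneously costs $\log n$ in place of $\sqrt{\log n}$, with or without twins. Here there is a shorter argument. It combines concentration with the maximum principle, as Calder [2019] does for random geometric graphs.

**Theorem 9.** *For every graph, $\kappa>0$ and $\delta\in(0,1]$, with probability at least $1-12n\exp(-\delta^2q\kappa/64)$, every kept vertex $u$ satisfies $|\ln(\tilde x_u^{q\kappa}/x_u^\kappa)|\le\delta$.*

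**Proof.** Let $s=\delta/4$ and $f^\pm=H\pm sH^2$. By (6),

$$|f_u^\pm-\alpha f_w^\pm|=\big|(1\pm2sH_u)b_{uw}\mp s\sigma_{uw}^2\big|\le2\sigma_{uw}.$$

Apply (10) three times at each vertex. With the stated probability, every kept $u$ satisfies

$$\big|(\tilde Mf^\pm)_u-q(Mf^\pm)_u\big|\le sq(\Gamma_u+\kappa),\qquad|\tilde d_u-qd_u|\le sq(d_u+\kappa).$$

Substituting Lemma 5(a), the terms in $\Gamma$ cancel, leaving

$$\tilde Mf^+\le(1+2s)q\kappa,\qquad\tilde Mf^-\ge(1-2s)q\kappa .$$

Since $\tilde M^{-1}$ has nonnegative entries,

$$(1-2s)\tilde H\le f^-\le H\le f^+\le(1+2s)\tilde H .$$

So the ratio in (3) lies between $(1-s)/(1+2s)\ge e^{-4s}$ and $(1+s)/(1-2s)\le e^{4s}$. ∎

Take $\delta=1$ and $q\kappa=128\ln n$. By Lemma 5(b), with probability at least $1-12/n$, randomized HITS preserves the scores of all kept pages within a factor $O(\log n/(q\epsilon))$.

The logarithm is necessary. Partition the pages, up to a remainder, into stars with $k=\lfloor\ln n/(2\ln\frac1{1-q})\rfloor$ leaves linking to a center. With probability $1-o(1)$, some center is kept and loses all its leaves. Its score falls to 1, from $x^0=(1+\alpha k)/(1-\alpha^2)$ or from $x^\kappa\ge1+\alpha k/(1+\kappa)$.

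## 6 Discussion

PageRank and randomized HITS use the same resets, yet a crawl can distort a given page's score by a factor $n^{1-o(1)}$ under the first and typically by only $O(\sqrt{\log n})$ under the second. The difference comes from surfing in both directions. By the degree bound in Lemma 5, no link in randomized HITS carries more than $1/\epsilon$ units of score. In PageRank, one link can carry a constant fraction of the total.

Our results are asymptotic, and the graphs in Theorems 2 and 8 are designed to be extreme. They do not conflict with the stability of PageRank observed on citation data. Regularization also has a price: where degrees are much smaller than $\kappa$, the score $x^\kappa$ gives little weight to distant links.

One gap remains. For regularized scores, $\sqrt{\log n}$ is the threshold at every fixed $q$ and $\epsilon$. For unmodified randomized HITS at a fixed $q$, we have placed the worst-case distortion of a given page between $(\log n)^{\gamma_0/2-o(1)}$ and $O(\sqrt{\log n})$. These exponents meet as $q\to0$, but we have not determined the exponent in between.
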